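# Short Proofs of Diameter-Squared Mixing for Planar Convex Sets and Chains of Moderate Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Saloff-Coste showed that the nearest neighbor walk on a connected set of all lattice points in a planar convex body mixes in order (diameter)² steps, the diameter being that of the lattice set. They also showed that, under moderate growth and a local Poincaré inequality, time of order (diameter)² suffices for a finite chain in continuous time, and is necessary if the chain is reversible. We give short self-contained proofs of both theorems, with explicit constants. The analysis is done at a single time, chosen to maximize a weighted $\ell_2$-norm, so no nonlinear differential inequality has to be solved. The geometry reduces to counting the lattice points in a square. The same choice of time gives their discrete-time decay bound under a Nash inequality in a few lines, without reversibility.

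**KEY WORDS:** Markov chains; mixing time; convex sets; moderate growth; Nash inequalities.

## 1. INTRODUCTION

Let $S\subset\mathbb R^2$ be compact and convex. Suppose that $C=S\cap\mathbb Z^2$ has at least two points and is connected in the square grid. A walker on $C$ proposes each of the four unit steps with probability $1/4$, and stays put when the proposed step leaves $C$. The resulting kernel $K$ is symmetric, so the uniform distribution $U$ is stationary. Apart from the explicit constants, the following is Theorem 1.1 of Diaconis and Saloff-Coste.⁽⁶⁾

**Theorem 1.1.** Let $C$ and $K$ be as above, and let $\Delta$ be the Euclidean diameter of $C$. For every integer $n\ge0$,

$$\tfrac12\,e^{-25600\,n/\Delta^2}\ \le\ \max_{x\in C}\|K^n(x,\cdot)-U\|_{\rm TV}\ \le\ 215\,e^{-n/(1024\,\Delta^2)}.$$

The introduction of Ref. 6 uses the diameter of $S$, while Section 6 of that paper uses the diameter of $C$. The upper bound for $S$ follows from the one above. The lower bound needs the diameter of $C$, since the triangle with vertices $(0,0)$, $(1,0)$, $(R,1/2)$ contains only two lattice points however large $R$ is.

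Behind this example lies a general theorem. Let $K$ be an irreducible Markov kernel on a finite set $\mathcal X$ with at least two points. Let $\pi$ be its stationary distribution, $H_t=e^{-t(I-K)}$ its semigroup, and

$$\mathcal E(f)=\langle (I-K)f,f\rangle=\tfrac12\sum_{x,y}(f(x)-f(y))^2K(x,y)\pi(x)$$

its Dirichlet form. Join $x$ and $y$ by an edge when $K(x,y)+K(y,x)>0$. Write $\gamma$ for the diameter of this graph, $B(x,r)$ for its closed balls, and $f_r(x)$ for the $\pi$-average of $f$ over $B(x,r)$.

**Theorem 1.2.** Let $A,d\ge1$ and $a>0$. Assume moderate growth and a local Poincaré inequality: for all $x$, all $f$, and $r=0,1,\dots,\gamma$,

$$\pi(B(x,r))\ge\frac1A\Big(\frac{r+1}{\gamma}\Big)^d,\qquad \|f-f_r\|_2^2\le ar^2\mathcal E(f).\tag{1.1}$$

Then, for all $x$ and $t\ge 0$,

$$2\|H_t(x,\cdot)-\pi\|_{\rm TV}\le (e(1+d)A)^{1/2}\,e^{d/4}\,e^{-t/(a\gamma^2)}.$$

If $K$ is also reversible, then

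$$\max_x\|H_t(x,\cdot)-\pi\|_{\rm TV}\ge\tfrac12\exp(-2^{2d+3}At/\gamma^2).$$

This is Theorem 5.1 of Ref. 6, with the smaller factor $e^{d/4}$ in place of $e^2(d/4)^{d/4}$.

The known proofs of the upper bound follow the decay of an $\ell_2$-norm through all scales. The method of Nash⁽¹¹⁾ derives a functional inequality and integrates the resulting nonlinear differential or difference inequality; see Refs. 4, 6, and 13. Goel, Montenegro, and Tetali⁽⁷⁾ integrate a differential inequality governed by the spectral profile. For walks on groups⁽⁵⁾ and on vertex-transitive graphs,⁽⁸⁾ a recursion is iterated over dyadic times. For Theorem 1.1, Ref. 6 also needs a volume comparison for lattice balls in $C$ and a count of the paths through each edge. Virág⁽¹⁵⁾ treats higher dimensions under a different definition of lattice convexity; see the account in Ref. 4.

Two observations shorten the argument.

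- At a time $s$ maximizing $s^{d/2}\|H_s(x,\cdot)/\pi\|_2^2$, the density has Rayleigh quotient at most $d/(4s)$. It is therefore enough to use the hypotheses once, at one radius.
- In a convex set, we replace the average over a ball by the operation "move a fraction $r/\gamma$ of the way toward a uniform point." Both estimates needed for this operation follow from one lattice point count.

Section 2 recalls the standard eigenvalue bounds. Section 3 chooses the time and, as a by-product, reproves Theorem 3.1 of Ref. 6 on Nash inequalities. Sections 4 and 5 prove Theorems 1.2 and 1.1. Borrowed ideas are identified in the remarks, and no result from the references is used in a proof.

We end with notation. Functions are real, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\pi$, and $K^*$ is the adjoint of $K$. A *density* is a function $u\ge0$ with $\pi(u)=1$. Set

$$\mathcal E_*(f)=\|f\|_2^2-\|Kf\|_2^2,\qquad \lambda=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\operatorname{Var}(f)},\qquad \mu=\|K-\pi\|_{2\to2}.$$

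For an arbitrary starting point $x$, the densities $h_t=H_t(x,\cdot)/\pi$ and $k_n=K^n(x,\cdot)/\pi$ satisfy

$$\frac{d}{dt}\|h_t\|_2^2=-2\mathcal E(h_t),\qquad k_{n+1}=K^*k_n.\tag{1.2}$$

## 2. EIGENVALUE BOUNDS

The following facts are classical.

**Lemma 2.1.** For $0\le s\le t$ and integers $0\le m\le n$,

$$2\|H_t(x,\cdot)-\pi\|_{\rm TV}\le\|h_t-1\|_2\le e^{-\lambda(t-s)}\|h_s\|_2,\tag{2.1}$$

$$2\|K^n(x,\cdot)-\pi\|_{\rm TV}\le\|k_n-1\|_2\le\mu^{n-m}\|k_m\|_2.\tag{2.2}$$

If $K$ is reversible, there is an $x$ such that

$$2\|H_t(x,\cdot)-\pi\|_{\rm TV}\ge e^{-\lambda t},\qquad 2\|K^n(x,\cdot)-\pi\|_{\rm TV}\ge|1-\lambda|^n.\tag{2.3}$$

*Proof.* The first inequalities in Eqs. (2.1) and (2.2) are Cauchy–Schwarz. A density $u$ has $\operatorname{Var}(u)=\|u-1\|_2^2=\|u\|_2^2-1$. By Eq. (1.2), $\frac d{dt}\operatorname{Var}(h_t)\le-2\lambda\operatorname{Var}(h_t)$ and $k_{n+1}-1=(K^*-\pi)(k_n-1)$. These give the second inequalities.

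If $K$ is reversible, choose $\phi$ and $x$ with $K\phi=(1-\lambda)\phi$, $\pi(\phi)=0$, and $\phi(x)=\max|\phi|=1$. Then $e^{-\lambda t}=H_t\phi(x)-\pi(\phi)\le2\|H_t(x,\cdot)-\pi\|_{\rm TV}$, and likewise for $K^n$. □

## 3. DECAY BOUNDS FROM A SINGLE TIME

This section finds a time at which the density of the chain has a small Rayleigh quotient. Reversibility is not assumed.

**Lemma 3.1.** Let $p>0$ and $q=\max(p,1)$.

(a) For each $T>0$ there is $s\in(0,T]$ such that

$$\|h_T\|_2^2\le(s/T)^p\|h_s\|_2^2,\qquad \mathcal E(h_s)\le\frac p{2s}\|h_s\|_2^2.$$

(b) For each integer $n\ge0$ there is $m\in\{0,\dots,n\}$ such that

$$\|k_n\|_2^2\le\Big(\frac{m+1}{n+1}\Big)^p\|k_m\|_2^2,\qquad \mathcal E_*(k_m)\le\frac q{m+1}\|k_m\|_2^2.$$

*Proof.* (a) Let $s$ maximize $s^p\|h_s\|_2^2$ on $[0,T]$. The first inequality is immediate, and $s>0$. The derivative at $s$ is nonnegative, even if $s=T$. By Eq. (1.2), this is the second inequality.

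(b) Let $m$ maximize $(m+1)^p\|k_m\|_2^2$ on $\{0,\dots,n\}$. The first inequality is again immediate, and so is the second if $m=0$. If $m\ge1$, then

$$\|k_m\|_2^2=\langle k_{m-1},Kk_m\rangle\le\|k_{m-1}\|_2\|Kk_m\|_2.$$

Together with maximality, this gives

$$\frac{\|Kk_m\|_2^2}{\|k_m\|_2^2}\ge\frac{\|k_m\|_2^2}{\|k_{m-1}\|_2^2}\ge\Big(1-\frac1{m+1}\Big)^p\ge1-\frac q{m+1}.\qquad\square$$

The next result is not needed for Theorems 1.1 and 1.2.

**Theorem 3.1.** Let $C_0,D>0$, $N\ge1$, and $q=\max(2D,1)$. Assume that every $f$ satisfies the Nash inequality

$$\|f\|_2^{2+1/D}\le C_0\Big(\mathcal E_*(f)+\frac1N\|f\|_2^2\Big)\|f\|_1^{1/D}.$$

Then, for every starting point and every $n\ge0$,

$$\|k_n\|_2\le\Big[C_0\Big(\frac q{n+1}+\frac1N\Big)\Big]^D.\tag{3.1}$$

If $\mu<1$ and $c>0$, then $\|k_n-1\|_2\le e^{-c}$ whenever

$$n\ge N+\frac1{1-\mu}\Big[D\log\frac{C_0(q+1)}N+c\Big].$$

*Proof.* Take $m$ from Lemma 3.1(b) with $p=2D$, and apply the hypothesis to $k_m$:

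$$(n+1)\|k_n\|_2^{1/D}\le(m+1)\|k_m\|_2^{1/D}\le C_0\Big(q+\frac{m+1}N\Big)\le C_0\Big(q+\frac{n+1}N\Big).$$

This is Eq. (3.1). In particular, $1\le\|k_{\lfloor N\rfloor}\|_2\le(C_0(q+1)/N)^D$. The last assertion follows from Eq. (2.2) and $\mu\le e^{-(1-\mu)}$. □

**Remark 3.1.**

1. Since $q\le\lceil4D\rceil$, the right side of Eq. (3.1) is at most $[C_0(1+1/N)(1+\lceil4D\rceil)/(n+1)]^D$ for $n\le N$. Theorem 3.1 of Ref. 6 gives this bound for reversible chains, and has $4C_0$ in place of $C_0$ otherwise. Its induction, duality, extrapolation, and interpolation steps are all avoided here.
2. Polynomially weighted suprema over time are a familiar device. They occur in the extrapolation argument of Coulhon and Saloff-Coste,⁽²⁾ which Ref. 6 uses after the decay has been established. Here the maximizing time itself produces the decay. Tying the spatial scale to the time, as we do next, is also the idea of Schonbek's Fourier splitting.⁽¹⁴⁾

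## 4. MODERATE GROWTH

We state the hypotheses in a form that covers both Theorem 1.2 and convex sets.

**Definition 4.1.** Let $A,d\ge1$ and $a>0$. An *$(A,d,a)$-averaging family* for $K$ consists of Markov kernels $M_0,\dots,M_\gamma$ such that $M_r(x,\cdot)$ is supported in $B(x,r)$, $M_\gamma(x,\cdot)=\pi$, and, for all $x,y,r,f$,

$$M_r(x,y)\le A\Big(\frac\gamma{r+1}\Big)^d\pi(y),\tag{4.1}$$

$$\|f-M_rf\|_2^2\le ar^2\mathcal E(f).\tag{4.2}$$

Eq. (1.1) says exactly that the ball averages $M_rf=f_r$ form such a family.

**Theorem 4.1.** Assume that $K$ has an $(A,d,a)$-averaging family, and set $b=e(1+d)A$. Then:

(i) $1/(a\gamma^2)\le\lambda\le2^{2d+3}A/\gamma^2$;

(ii) $\|h_T\|_2^2\le b$ for $T=ad\gamma^2/4$;

(iii) if $K$ is reversible, $\|k_n\|_2^2\le4b$ for all integers $n\ge\max(d,2)\,a\gamma^2$.

The proof combines Lemma 3.1 with the following estimate.

**Lemma 4.1.** Under the same assumption, let $u$ be a density and $0<\sigma\le1$. If $\sigma a\gamma^2\mathcal E(u)\le\|u\|_2^2$, then $\|u\|_2^2\le b\sigma^{-d/2}$.

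*Proof.* Put $\theta=d/(d+1)$ and $r=\lfloor\theta\gamma\sqrt\sigma\rfloor$. Eq. (4.2) gives $\|u-M_ru\|_2\le\theta\|u\|_2$. Eq. (4.1) gives $M_ru\le A\theta^{-d}\sigma^{-d/2}\le eA\sigma^{-d/2}$ pointwise. Hence

$$\|u\|_2^2=\langle u,u-M_ru\rangle+\langle u,M_ru\rangle\le\theta\|u\|_2^2+eA\sigma^{-d/2},$$

and $1-\theta=1/(d+1)$. □

*Proof of Theorem 4.1.* (i) The lower bound is Eq. (4.2) with $r=\gamma$.

For the upper bound, take $x,y$ at distance $\gamma$ and let $f$ be the distance from $x$. Then $\mathcal E(f)\le1/2$. Put $r=\lfloor\gamma/4\rfloor$. Summing Eq. (4.1) over a ball shows that every ball of radius $r$ has mass at least $1/(4^dA)$. We have $f\le\gamma/4$ on $B(x,r)$ and $f\ge3\gamma/4$ on $B(y,r)$, so $|f-\pi(f)|\ge\gamma/4$ throughout one of these balls. Thus $\operatorname{Var}(f)\ge\gamma^2/(4^{d+2}A)$, which gives the bound.

(ii) Take $s$ from Lemma 3.1(a) with $p=d/2$, and put $\sigma=s/T$. Since $\sigma a\gamma^2=4s/d$, Lemma 4.1 applies to $h_s$. Therefore $\|h_T\|_2^2\le\sigma^{d/2}\|h_s\|_2^2\le b$.

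(iii) Take $m$ from Lemma 3.1(b) with $p=d/2$. Put $\sigma=(m+1)/(n+1)$ and $v=\frac12(I+K)k_m$. Then $v$ is a density and $k_m\le2v$. Because $K$ is self-adjoint with spectrum in $[-1,1]$,

$$\mathcal E(v)=\tfrac14\langle(I+K)(I-K^2)k_m,k_m\rangle\le\tfrac12\mathcal E_*(k_m)\le\frac{\max(d,2)}{m+1}\|v\|_2^2.$$

By the assumption on $n$, Lemma 4.1 applies to $v$. Therefore $\|k_n\|_2^2\le4\sigma^{d/2}\|v\|_2^2\le4b$. □

*Proof of Theorem 1.2.* For $t\ge T=ad\gamma^2/4$, Eq. (2.1) and parts (i) and (ii) give

$$2\|H_t(x,\cdot)-\pi\|_{\rm TV}\le\sqrt b\,e^{-(t-T)/(a\gamma^2)}=\sqrt b\,e^{d/4}e^{-t/(a\gamma^2)}.$$

For $t<T$, the right side exceeds $\sqrt{2e}>2$, so the bound is trivial. The lower bound follows from Eq. (2.3) and part (i). □

**Remark 4.1.** Lemma 4.1 is a form of Nash inequality. The splitting in its proof goes back to Robinson⁽¹²⁾ and is used in Refs. 3 and 6. Averages over sets other than balls are suggested in Remark 5.4 of Ref. 6 and used in Ref. 4. The test function in (i) and the averaging of consecutive times in (iii) are standard.

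## 5. CONVEX SETS IN THE PLANE

We now construct an averaging family for the walk of Theorem 1.1. Write $|\cdot|_1$ and $|\cdot|_\infty$ for the usual norms on $\mathbb R^2$, and $w\sim z$ for neighbors in $C$. Here

$$\mathcal E(f)=\frac1{8|C|}\sum_{z\in C}\sum_{w\sim z}(f(z)-f(w))^2.\tag{5.1}$$

**Lemma 5.1.** Let $x\ne y$ be points of $C$ and $\ell=|x-y|_1$. There is a lattice path $x=z_0,\dots,z_\ell=y$ in $C$ with $|z_k-\xi_k|_\infty<1$ for all $k$, where $\xi_k=x+(k/\ell)(y-x)$. In particular, $\Delta\le\gamma\le\sqrt2\,\Delta$.

*Proof.* Take a shortest path $(w_k)$ from $x$ to $y$ in $C$. If two of its vertices share a row or a column, the straight path between them lies in $C$ by convexity, and every other route is longer. So $(w_k)$ never returns to a row or column that it has left. Both of its coordinates are therefore monotone, and its length is $\ell$.

After translating and reflecting, assume that $x=0$ and that $y$ has nonnegative coordinates. Then $w_k=(i_k,k-i_k)$ and $\xi_k=(\alpha k,k-\alpha k)$, with $0\le\alpha\le1$. Round $\xi_k$ toward $w_k$ by setting

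$$j_k=\operatorname{median}\big(\lfloor\alpha k\rfloor,\ i_k,\ \lceil\alpha k\rceil\big),\qquad z_k=(j_k,k-j_k).$$

Each of the three integer sequences goes from $0$ to $\alpha\ell$ by increments of $0$ or $1$. So does $j_k$, because the median is monotone in its arguments and commutes with adding a constant. Thus $(z_k)$ is a lattice path from $x$ to $y$, and $|z_k-\xi_k|_\infty=|j_k-\alpha k|<1$. Finally, $j_k$ lies between $i_k$ and $\alpha k$, so $z_k\in[w_k,\xi_k]\subset S$. □

**Proposition 5.1.** The walk on $C$ has a $(100,2,512)$-averaging family.

*Proof.* Fix a path from Lemma 5.1 for each ordered pair $x\ne y$. Stretch it to $\gamma$ steps by setting $Z_r(x,y)=z_{\lfloor r\ell/\gamma\rfloor}$ for $0\le r\le\gamma$, and put $Z_r(x,x)=x$. Then $Z_0=x$ and $Z_\gamma=y$, consecutive points are equal or adjacent, and

$$\Big|Z_r(x,y)-\Big(1-\frac r\gamma\Big)x-\frac r\gamma\,y\Big|_\infty<2.\tag{5.2}$$

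Let $X,Y$ be independent and uniform on $C$. Write $Z_r=Z_r(X,Y)$ and define

$$M_r(x,z)=P(Z_r=z\mid X=x).$$

The kernel $M_r(x,\cdot)$ is supported in $B(x,r)$, and $M_\gamma(x,\cdot)=U$.

Fix $x$, $z$, and $r\ge1$. By Eq. (5.2), the condition $Z_r(x,y)=z$ confines $y$ to an open square of side $4\gamma/r$. Counting its lattice points gives

$$M_r(x,z)\le\frac{\lceil4\gamma/r\rceil^2}{|C|}\le\frac{100}{|C|}\Big(\frac\gamma{r+1}\Big)^2.\tag{5.3}$$

For $r=0$, the outer inequality holds because $|C|\le(\gamma+1)^2\le4\gamma^2$. This proves Eq. (4.1).

If $r\ge\gamma/2$, the same count gives $P(Z_r=z)\le64/|C|$. If $r<\gamma/2$, fix $y$ instead. Eq. (5.2) then confines $x$ to an open square of side at most $8$, and the same bound follows. Hence, by Eq. (5.1), for every $r<\gamma$,

$$E\big(f(Z_r)-f(Z_{r+1})\big)^2\le\sum_zP(Z_r=z)\sum_{w\sim z}(f(z)-f(w))^2\le512\,\mathcal E(f).$$

Jensen's inequality and the triangle inequality in $L^2(P)$ now give

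$$\|f-M_rf\|_2^2\le E\big(f(Z_0)-f(Z_r)\big)^2\le512\,r^2\mathcal E(f),$$

which is Eq. (4.2). □

Discrete time requires two further bounds, both obtained by looking at rows. By convexity, each row and each column of $C$ is an interval, with at most $\gamma+1\le2\gamma$ points.

**Lemma 5.2.** All eigenvalues of $K$ are at least $-1+1/(2\gamma^2)$, and $\lambda\le1/2$.

*Proof.* Write $K=\frac12(K_1+K_2)$, where the symmetric kernels $K_1$ and $K_2$ use only horizontal and only vertical proposals, respectively. On a row $\{1,\dots,j\}$, the kernel $K_1$ has eigenfunctions $i\mapsto\cos(\omega(i-\frac12))$ with eigenvalues $\cos\omega$, for $\omega=0,\pi/j,\dots,(j-1)\pi/j$. (In this proof $\pi$ is the number.) The least of these is $-\cos(\pi/j)\ge-1+2/j^2\ge-1+1/(2\gamma^2)$. The same bound holds for $K_2$, and hence for $K$.

Next, let $f$ be a coordinate that is not constant on $C$, say the first. A row of $j$ points contributes $(j-1)/4$ to $|C|\,\mathcal E(f)$. It contributes at least $j(j^2-1)/12\ge(j-1)/2$ to $|C|\operatorname{Var}(f)$. Thus $\lambda\le1/2$. □

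*Proof of Theorem 1.1.* Proposition 5.1 and Theorem 4.1 give

$$\frac1{512\gamma^2}\le\lambda\le\frac{12800}{\gamma^2},\qquad \|k_{n_0}\|_2^2\le1200e\quad\text{for } n_0=1024\gamma^2.$$

With Lemma 5.2, it follows that $\mu\le1-1/(512\gamma^2)$. For $n\ge n_0$, Eq. (2.2) yields

$$\|K^n(x,\cdot)-U\|_{\rm TV}\le\sqrt{300e}\;e^{2}\,e^{-n/(512\gamma^2)}\le215\,e^{-n/(512\gamma^2)}.$$

For $n<n_0$, the right side exceeds $1$. Since $\gamma^2\le2\Delta^2$, the upper bound follows.

Finally, $\lambda\le1/2$ implies $1-\lambda\ge e^{-2\lambda}$. Eq. (2.3) and $\gamma\ge\Delta$ then give

$$\max_x\|K^n(x,\cdot)-U\|_{\rm TV}\ge\tfrac12e^{-2\lambda n}\ge\tfrac12e^{-25600\,n/\Delta^2}.\qquad\square$$

**Remark 5.1.**

1. Lemma 5.1 is a version of Lemma 6.1 of Ref. 6, where the path is built step by step through a case analysis. Related statements appear in Ref. 15 and, as the chord property, in digital geometry.⁽⁹⁾
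2. Moving along the segment between two independent points, and conditioning on the nearer endpoint, is the classical way to prove a Poincaré inequality on a convex domain. It also underlies the segment inequality of Cheeger and Colding⁽¹⁾ and the democratic couplings of Lott and Villani.⁽¹⁰⁾ Proposition 5.1 is a lattice version stopped partway along the segment. Stopping early supplies the growth estimate as well, so the volumes of balls in $C$ never have to be compared.
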